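# The cost of hard assignment on product manifolds: linear-time approximation schemes and ETH lower bounds for a fixed number of clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

**How quickly can data on a product manifold be clustered to near-optimality, and how much does fuzzy assignment help?** We study these questions for products of Euclidean, hyperbolic and spherical factors, with the number of clusters and the fuzziness parameter fixed. For $N$ points with $D$ coordinates, we give a randomized algorithm that comes within a factor $1+\varepsilon$ of the global optimum of K-Means or Riemannian Fuzzy K-Means, using

$$\mathcal O(ND)+D\exp\big(\mathcal O(\varepsilon^{-a}\log^2(1/\varepsilon))\big)$$

real-arithmetic operations. The exponent $a\in\{0,1,2\}$ counts how many of two features are present: hard assignment and spherical factors. The hidden constants do not depend on the number of factors, their dimensions or their curvatures. The main tool is a procedure that guesses the distances from an unknown center to the data. It also yields coresets of size $\mathcal O(\varepsilon^{-2}\log^4(1/\varepsilon))$ on every such product. **For two or more clusters, the randomized Exponential Time Hypothesis (ETH) rules out, in the bit model, any smaller exponent in each case with $a\ge1$.**

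## 1 Introduction

Products of constant-curvature spaces are used to represent data that mix hierarchical, cyclic and flat structure [2]. Yuan, Liu and Nie [1] asked how to cluster such data quickly. The direct Riemannian version of K-Means recomputes Fréchet means after every reassignment. They replace it by Riemannian Fuzzy K-Means (RFK), in which the memberships can be eliminated and a single optimization suffices. They also suggest that hard assignment is the obstacle to speed.

Their analysis compares two particular local methods, and its convergence guarantee assumes geodesic convexity, which clustering objectives lack. It leaves open whether either objective can be minimized globally in a time that scales to large datasets. It also leaves open whether the advantage of fuzziness holds against all algorithms.

In Euclidean space, fast approximation schemes rest on the fact that the mean of $1/\varepsilon$ random points of a cluster is an almost optimal center [3, 4]. This argument does not carry over to spheres, where the Fréchet function is nonconvex. Searching each factor separately does not repair it: the assignments couple the factors, so the number of combinations grows exponentially.

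We guess the distances from each center to the data, and recover the centers afterwards. For a fixed number of clusters, this gives the following dependence on the accuracy, up to a factor $\mathcal O(\log^2(1/\varepsilon))$ in each exponent.

| Factors | RFK | K-Means |
|---|---|---|
| Euclidean and hyperbolic | quasi-polynomial in $1/\varepsilon$ | $\exp(1/\varepsilon)$ |
| Spheres also allowed | $\exp(1/\varepsilon)$ | $\exp(1/\varepsilon^2)$ |

Our contributions are as follows.

- We show that the distances from any center to $n$ given points can be guessed to relative accuracy $\delta$ with probability $\exp(-\mathcal O(\delta^{-2}\log^2(n/\delta)))$, given the nearest point and its approximate distance. The bound is the same for every product of constant-curvature spaces.
- For a fixed number of clusters and a fixed fuzziness parameter, we obtain dimension-free coresets and approximation schemes that are linear in the input size.
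- Assuming randomized ETH, we prove that the three exponential entries have the right power of $1/\varepsilon$. We also show that computing one Fréchet mean on one high-dimensional sphere is NP-hard.

The upper bound in the top right entry follows from known arguments. Appendix B discusses earlier work and the origins of our tools.

## 2 Preliminaries

### 2.1 Notations

The data are $x_1,\dots,x_N\in\mathcal M$, each given by $D$ ambient coordinates. The number of clusters $C$ and the fuzziness parameter $m\ge1$ are fixed. Constants in $\mathcal O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $C$ and $m$, and on nothing else.

Algorithms are charged one operation for each arithmetic step, comparison, elementary function or uniform random real. Cholesky and eigenvalue decompositions of an $n\times n$ matrix cost $\mathrm{poly}(n)$. To *guess* an element of a list is to draw it uniformly. A run in which a wrong guess makes some step undefined is discarded.

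### 2.2 Constant-curvature Spaces and Product Manifolds

Throughout, $\mathcal M=\otimes_{p=1}^Q\mathcal M_p$ and $d^2(x,y)=\sum_p d_p^2(x^p,y^p)$. Each factor is a Euclidean space, a hyperbolic space or a round sphere, of any dimension and curvature. Circles count as spheres. For nonnegative weights $v_i$, a minimizer of $F(c)=\sum_i v_i d^2(x_i,c)$ is a Fréchet mean, and $F^*=\min F$.

A product without spheres is a Hadamard manifold, on which the following facts hold [6].

- **(H1)** $F$ is $(2\sum_i v_i)$-strongly geodesically convex, and its gradient is $-2\sum_i v_i\operatorname{Log}_c x_i$.
- **(H2)** Let $\sum_i v_i=1$. Draw $t$ independent points according to $v$, and at step $l$ move a fraction $1/l$ of the way to the $l$-th point. The result has expected squared distance at most $F^*/t$ from the Fréchet mean.
- **(H3)** $d^2(x',c)+d^2(x,c')-d^2(x,c)-d^2(x',c')\le2d(x,x')d(c,c')$. Replacing one of $t$ equally weighted points $x$ by $x'$ moves their Fréchet mean by at most $d(x,x')/t$.

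### 2.3 K-Means and Fuzzy K-Means

For $z\in[0,\infty)^C$ and $\mathbf c\in\mathcal M^C$, define

$$\psi(z)=\min_{u\ge0,\ \sum_j u_j=1}\sum_j u_j^m z_j,\qquad J(\mathbf c)=\sum_{i=1}^N\psi\big(d^2(x_i,c_1),\dots,d^2(x_i,c_C)\big),$$

and let $\mathrm{OPT}=\inf J$. For $m=1$ this is K-Means. For $m>1$ it is the RFK objective of [1]. In that case, with $q=1/(m-1)$ and $z>0$, the minimum and the minimizer are [7]

$$\psi(z)=\Big(\sum_j z_j^{-q}\Big)^{-1/q},\qquad u_j=\big(\psi(z)/z_j\big)^q.\tag{1}$$

For every $m\ge1$, the function $\psi$ is concave, nondecreasing, homogeneous of degree one and 1-Lipschitz in the maximum norm. It satisfies $C^{1-m}\min_j z_j\le\psi(z)\le\min_j z_j$.

## 3 Our proposed method

### 3.1 Guessing Distances Instead of Centers

The objective sees a center $c$ only through its *profile* $(d^2(x_i,c))_i$. Although $\mathcal M$ may have any number of factors, there are few essentially different profiles at each scale.

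**Theorem 3.1.** *There is a randomized procedure that receives $x_1,\dots,x_n\in\mathcal M$, one of these points $o$, and numbers $r>0$ and $0<\delta\le1/10$. It outputs $\hat z\in\mathbb R^n$ after $D\cdot\mathrm{poly}(n/\delta)$ operations. For every $c\in\mathcal M$ that has $o$ as a nearest data point and satisfies $|d(o,c)-r|\le\delta r$,*

$$\Pr\big[\hat z_i=(1\pm\mathcal O(\delta))\,d^2(x_i,c)\text{ for all }i\big]\ge\exp\big(-\mathcal O(\delta^{-2}\log^2(n/\delta))\big).$$

*The constants are absolute. See Appendix A.1 for the proof.*

The proof writes the law of cosines in each factor as an average of inner products. It then samples factors and inner products together, so that each sample contains only logarithmically many unknown bits.

### 3.2 Dimension-free Coresets

Theorem 3.1 bounds the covering numbers of the clustering losses. A small weighted sample can therefore replace the dataset.

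**Theorem 3.2.** *Fix $C$ and $m\ge1$, and let $0<\varepsilon\le1/2$. In $\mathcal O(ND)+\mathrm{poly}(1/\varepsilon)$ operations one can select $n=\mathcal O(\varepsilon^{-2}\log^4(1/\varepsilon))$ weighted data points whose objective $\hat J$ satisfies, with probability at least $0.9$,*

$$|\hat J(\mathbf c)-J(\mathbf c)|\le\varepsilon J(\mathbf c)\qquad\text{for all }\mathbf c\in\mathcal M^C.$$

*See Appendix A.2 for the proof.*

### 3.3 Why Fuzzy Memberships Are Cheaper

Suppose that memberships $\hat u$ are computed from estimates $\hat z_j=(1\pm\mathcal O(\delta))z_j$, where $z>0$ and $\delta$ is small. A hard assignment may select the wrong center and lose a factor $1+\mathcal O(\delta)$.

For $m>1$, Equation (1) gives $\hat u_j=u_j(1+\theta_j)$ with $\theta_j=\mathcal O(\delta)$. Both membership vectors sum to one, so $\sum_j u_j\theta_j=0$. Since $z_j=\psi(z)u_j^{1-m}$,

$$\sum_j\hat u_j^m z_j=\psi(z)\sum_j u_j(1+\theta_j)^m=\big(1+\mathcal O(\delta^2)\big)\psi(z).\tag{2}$$

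Thus RFK can use $\delta=\sqrt\varepsilon$ in Theorem 3.1, while K-Means uses $\delta=\varepsilon$.

### 3.4 The Approximation Scheme

The algorithm builds a coreset, guesses the profiles of optimal centers, converts them into memberships, and computes Fréchet means factor by factor. It repeats the guess and keeps the best result. Without spheres, convexity allows a cheaper search.

**Theorem 3.3.** *Fix $C$ and $m\ge1$, and put*

$$a=\mathbf 1[m=1]+\mathbf 1[\mathcal M\text{ has a spherical factor}].$$

*For $0<\varepsilon\le1/2$, a randomized algorithm finds centers with $J(\mathbf c)\le(1+\varepsilon)\mathrm{OPT}$, with probability at least $2/3$, in*

$$\mathcal O(ND)+D\exp\big(\mathcal O(\varepsilon^{-a}\log^2(1/\varepsilon))\big)$$

*operations. See Appendix A.3 for the proof.*

## 4 Lower Bounds

This section considers two questions.

- Q1: Could another algorithm have a smaller exponent $a$?
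- Q2: Is the inner problem, a single Fréchet mean, already hard?

Randomized ETH asserts that bounded-error algorithms for 3-SAT on $n$ variables need time $2^{\Omega(n)}$. Running times in this section count bit operations.

### 4.1 Result for Q1

**Theorem 4.1.** *Assume randomized ETH. Fix $C\ge2$, a rational $m\ge1$ and $\beta>0$. In each of the three cases with $a\ge1$, no bounded-error algorithm finds a $(1+\varepsilon)$-approximation in time $2^{\varepsilon^{-a+\beta}}$ times a polynomial in the input size. For $C=2$, the two cases with spheres are already hard on products of equal circles. See Appendix A.4 for the proof.*

The same datasets prove both bounds with spheres. They hide a graph on $n$ vertices in distance differences of size $n^{-1/2}$. K-Means responds to the absolute values of these differences, and RFK responds to their squares.

### 4.2 Result for Q2

**Theorem 4.2.** *Let $C=1$, and let $\mathcal M$ be one sphere whose dimension is part of the input. Finding a $(1+\varepsilon)$-approximation is NP-hard for inverse-polynomial $\varepsilon$. Under randomized ETH, for every $\beta>0$, it cannot be done in time $2^{\varepsilon^{-1/2+\beta}}$ times a polynomial in the input size. See Appendix A.5 for the proof.*

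## 5 Conclusion

For a fixed number of clusters, fuzziness parameter and accuracy, both objectives can be approximated in linear time on every product of constant-curvature spaces. Hard assignment and spherical factors each add one power of $1/\varepsilon$ to the exponent, and our conditional lower bounds have the same powers. This gives a precise form to the suggestion in [1] that hard assignment obstructs fast clustering.

## 6 Limitation

The results are theoretical, and we report no experiments. The upper bounds count real operations, and we do not analyze the numerical precision they require. We do not optimize the dependence on $C$ or $m$. For $a=0$ our bound is quasi-polynomial in $1/\varepsilon$, not polynomial. Theorem 4.1 uses many spherical factors, and we do not determine the exponents for a single sphere.

## References

[1] J. Yuan, Z. Liu, and F. Nie. Riemannian Fuzzy K-Means on product manifolds.

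[2] A. Gu, F. Sala, B. Gunel, and C. Ré. Learning mixed-curvature representations in product spaces. *ICLR*, 2019.

[3] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.

[4] A. Kumar, Y. Sabharwal, and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. *J. ACM*, 2010.

[5] J. Blömer, S. Brauer, and K. Bujna. A complexity theoretical study of fuzzy K-means. *ACM Trans. Algorithms*, 2020. See also arXiv:1512.05947 and arXiv:1612.07516.

[6] K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338, 2003.

[7] J. C. Bezdek, R. Ehrlich, and W. Full. FCM: The fuzzy c-means clustering algorithm. *Computers & Geosciences*, 1984.

[8] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

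[9] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[10] M. Langberg and L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

[11] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. *SODA*, 2007.

[12] M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

[13] P. Escande. On the concentration of the minimizers of empirical risks. *JMLR*, 2024.

[14] M. Ackermann, J. Blömer, and C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Trans. Algorithms*, 2010.

[15] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[16] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

[17] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.

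[18] U. Feige. NP-hardness of hypercube 2-segmentation. arXiv:1411.0821.

[19] N. Alon and B. Sudakov. On two segmentation problems. *J. Algorithms*, 1999.

[20] S. Narayanan and J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. *STOC*, 2019.

[21] D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data. *SODA*, 2013.

[22] L. Huang and N. Vishnoi. Coresets for clustering in Euclidean spaces: Importance sampling is nearly optimal. *STOC*, 2020.

[23] C. Deng, J. Gao, K. Lu, F. Luo, and C. Xin. Locality sensitive hashing in hyperbolic space. arXiv:2603.19724.

[24] E. Park. Coresets for continuous k-center in hyperbolic space. arXiv:2606.16061.

[25] J. Shi, N. Charon, A. Mang, D. Labate, and R. Azencott. Fast k-means clustering in Riemannian manifolds via Fréchet maps. arXiv:2511.08993.

[26] S. H.-C. Jiang, Y. Jin, J. Lou, and P. Lu. Local search for clustering in almost-linear time. arXiv:2504.03513.

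[27] D. Aloise, A. Deshpande, P. Hansen, and P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, 2009.

[28] V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean k-means.

## A Proofs of Theorems

Auxiliary letters are local to each proof.

### A.1 Proof of Theorem 3.1

We use the kernels $1$, $\tau$ and

$$k_\mu(\tau)=\frac{(1-|\mu|)\tau^2}{1-\mu\tau},\qquad|\mu|<1.$$

**Lemma A.1.** *Fix a factor and a number $s>0$ not exceeding its diameter. There are a random kernel $k$ from this family, whose law depends only on the factor and $s$, and a coefficient $\alpha(k,h,s)=\mathcal O(s(h+s))$ with the following property. If $x=\operatorname{Exp}_o(hu)$ and $c=\operatorname{Exp}_o(sv)$, with unit vectors $u,v$ and $h=d(o,x)$, then*

$$d^2(x,c)-h^2-s^2=\mathbb E\big[\alpha(k,h,s)\,k(\langle u,v\rangle)\big].$$

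*Drawing $k$ and evaluating $\alpha$ take $\mathcal O(1)$ operations.*

#### A.1.1 Proof Details

Each kernel is a convex combination of powers of $\tau$, or of powers of $-\tau$. Tensor powers therefore give $k(\langle u,v\rangle)=\langle\Phi(u),\Phi(\pm v)\rangle$, where $\Phi$ takes unit values in a Hilbert space. The Gram kernel of $\Phi$ is $1$, $\tau$ or $k_{|\mu|}$. Given $u_1,\dots,u_n$, factoring the Gram matrix produces unit vectors $y_i\in\mathbb R^n$ such that for every unit $v$ there is a $y$ with

$$\|y\|\le1,\qquad k(\langle u_i,v\rangle)=\langle y_i,y\rangle\quad\text{for all }i.\tag{3}$$

**Rounding the radii.** Put $d_i=d(x_i,c)$, $h_i=d(x_i,o)$ and $h_{ip}=d_p(x_i^p,o^p)$. Since $o$ is nearest to $c$, we have $r\lesssim d_i$ and $h_i\le2d_i$. If all $h_i$ vanish, output $r^2$ in every coordinate. Otherwise let $b_p$ be the average of $h_{ip}^2/h_i^2$ over the indices with $h_i>0$. Then $\sum_p b_p=1$ and $h_{ip}^2\le nb_ph_i^2$.

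In each factor with $b_p>0$, move $c^p$ toward $o^p$ until its distance from $o^p$ equals $l_p\delta r\sqrt{b_p}$ for an integer $l_p$. The resulting point $c'$ is within $\delta r$ of $c$. Write

$$s_p=d_p(o^p,c'^p),\qquad e_{ip}=d_p^2(x_i^p,c'^p)-h_{ip}^2-s_p^2.$$

The triangle inequality gives $|e_{ip}|\le2h_{ip}s_p$. Moreover, $\sum_p s_p^2$ equals $(1\pm\mathcal O(\delta))r^2$ and is at most $2r^2$.

Let $L=\lceil\sqrt n/\delta^2\rceil$ and $P=\{p:b_p>0,\ 1\le l_p\le L\}$. If $b_p=0$ or $l_p=0$, then $e_{ip}=0$. If $l_p>L$, then $h_{ip}\le\delta h_is_p/r$, so these factors contribute at most $4\delta h_ir$ to $\sum_p|e_{ip}|$. Hence

$$d_i^2=h_i^2+r^2+\sum_{p\in P}e_{ip}+\mathcal O(\delta d_i^2).\tag{4}$$

**An ideal trial.** Suppose first that $c'$ is known. Choose $p\in P$ with probability $s_p^2/(2r^2)$, and declare the trial blank with the remaining probability. Draw $k$ from Lemma A.1. Form the vectors (3) for the directions from $o^p$ to $x_i^p$ and to $c'^p$, fixing any choice when a direction is not unique. Draw a uniform $g\in\{\pm1\}^n$, and round $\langle g,y\rangle$ without bias to an adjacent integer $\gamma$. Set

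$$Y_i=\frac{2r^2}{s_p^2}\,\alpha(k,h_{ip},s_p)\,\langle g,y_i\rangle\,\gamma,$$

with $Y_i=0$ in a blank trial.

Given $p$ and $k$, the product $\langle g,y_i\rangle\gamma$ has mean $\langle y_i,y\rangle$ and second moment at most 4. Therefore

$$\mathbb EY_i=\sum_{p\in P}e_{ip},\qquad\mathbb EY_i^2\lesssim r^2\sum_p(h_{ip}+s_p)^2\lesssim d_i^4.$$

Take $t=\mathcal O(\delta^{-2}\log 2n)$ independent trials, in groups of size $\lceil\delta^{-2}\rceil$. Let $\hat z_i$ be $h_i^2+r^2$ plus the median of the group means of $Y_i$. By (4), Chebyshev's and Hoeffding's inequalities and a union bound, all estimates have relative error $\mathcal O(\delta)$ with probability at least $1/2$.

**The actual trial.** The numbers $Y_i$ depend only on the input and the record $(p,l_p,k,g,\gamma)$. The procedure declares a trial blank with probability $1/2$. Otherwise it draws $p$ according to $b$, guesses $l\in\{1,\dots,L\}$ and sets $s=l\delta r\sqrt{b_p}$. It draws $k$ and $g$ as above and guesses $\gamma\in\{-n,\dots,n\}$. The trial is also blank if $s$ exceeds the diameter of the factor.

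The ideal law of a record has density at most $L^3(2n+1)$ with respect to the actual law. An event of ideal probability at least $1/2$ for $t$ trials thus has actual probability at least $\frac12(L^3(2n+1))^{-t}$. This is the stated bound. ∎

#### A.1.2 Proof of Lemma

Write $e(\tau)=d^2(x,c)-h^2-s^2$ with $\tau=\langle u,v\rangle$. In Euclidean space $e=-2hs\tau$, and we are done. Otherwise rescale to curvature $\pm1$.

On the sphere put $(A,B,\varsigma)=(\cos h\cos s,\ \sin h\sin s,\ -1)$. On hyperbolic space put $(A,B,\varsigma)=(\cosh h\cosh s,\ \sinh h\sinh s,\ 1)$. The law of cosines says that $z=A-\varsigma B\tau$ equals $\cos d$ or $\cosh d$, respectively. This defines $e$ on all of $[-1,1]$, with $|e|\le2hs$. If $B=0$, then $e$ is constant and all other coefficients below are set to zero. Assume $B>0$.

Both $d/\sin d$ and $d/\sinh d$ are given by the classical integral

$$\int_0^\infty\frac{\mathrm dy}{\cosh y+z}=\int_1^\infty\frac{\operatorname{arcosh}t}{(t+z)^2}\,\mathrm dt\qquad(z>-1),$$

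and $e'(\tau)$ is $-2B$ times this quantity. Integrate in $\tau$ and substitute $\mu=B/(t+A)$. With $\mu_0=B/(1+A)\le1$ and $t=B/\mu-A$, we obtain

$$e(\tau)=e(0)-2\int_0^{\mu_0}\frac{\tau\operatorname{arcosh}t}{1-\varsigma\mu\tau}\,\mathrm d\mu=e(0)+e'(0)\tau-2\varsigma\int_0^{\mu_0}\varrho(\mu)\,k_{\varsigma\mu}(\tau)\,\mathrm d\mu\tag{5}$$

for $|\tau|<1$, where $\varrho(\mu)=\frac\mu{1-\mu}\operatorname{arcosh}t$. We now bound $\varrho$ by $\mathcal O(s(h+s))$ times a probability density that does not depend on $h$.

*Sphere.* If $h,s\le1$, then $\mu\le B<3/4$ and $\operatorname{arcosh}t\le t\le B/\mu$, so $\varrho\le4hs$. Otherwise $\ell=\min(h,s)\le hs$. Using $1+A\ge(\sin^2h+\sin^2s)/2$,

$$\operatorname{arcosh}^2t\le2(t-1)\le\frac{2\sin h\sin s}\mu-\sin^2h-\sin^2s\le(\mu^{-2}-1)\sin^2\ell.$$

In both cases $\varrho\le4hs(1-\mu)^{-1/2}$. Draw $\mu$ with density $\frac12(1-\mu)^{-1/2}$ on $[0,1)$.

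*Hyperbolic space.* Put $T=B/A=\tanh h\tanh s$. Then $\mu_0\le T\le\min(s,1-e^{-2s})$, and

$$\mu\operatorname{arcosh}t\le\mu\log(2A)+\mu\log(T/\mu)\le T(2+h+s)\le3(h+s).$$

Draw $\mu$ with density $1/(2s(1-\mu))$ on $[0,1-e^{-2s}]$.

Since $|k_\mu|\le1$, these bounds extend (5) to $\tau=\pm1$ by dominated convergence. Evaluating at $\tau=1$ gives $|e'(0)|\lesssim s(h+s)$. Finally, choose each of the three terms of (5) with probability $1/3$, and let $\alpha$ be its coefficient divided by its probability or density. Both distribution functions have elementary inverses. ∎

### A.2 Proof of Theorem 3.2

**Sampling.** Run k-means++ seeding with the distance $d$. The analysis in [11, Section 5] uses only the triangle inequality, and bounds the expected K-Means cost of the seeds by $16(\log C+2)$ times the optimum. With probability at least $0.95$, this cost $V$ therefore satisfies $\mathrm{OPT}\le V\lesssim\mathrm{OPT}$. If $V=0$, keep the at most $C$ distinct points with their multiplicities. Assume $V>0$.

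Let $a_i$ be the seed nearest to $x_i$, and let $N_i$ be the size of its cluster. Draw $n$ independent indices with probabilities

$$\sigma_i=\frac{d^2(x_i,a_i)}{2V}+\frac1{2CN_i},$$

and give them weights $w_i=1/(n\sigma_i)$.

Averaging the squared triangle inequality over a cluster gives $N_i\min_j d^2(a_i,c_j)\lesssim V+J(\mathbf c)\lesssim J(\mathbf c)$. Consequently, the numbers

$$z_{ij}=\frac{d^2(x_i,c_j)}{\sigma_iJ(\mathbf c)}$$

satisfy $\min_j z_{ij}\le S$ for a constant $S\ge1$. The function $f_{\mathbf c}(i)=\psi(z_{i1},\dots,z_{iC})$ lies in $[0,S]$, has mean 1, and has sample mean $\hat J(\mathbf c)/J(\mathbf c)$.

**Covering numbers.** Fix a sample and a small $\delta\ge n^{-1/2}$. For a center $c$, let $o$ be a nearest sample point, $r_0=d(o,c)$ and $h_i=d(o,x_i)$.

Suppose that $r_0\in[\delta h_i,h_i/\delta]$ for some $h_i>0$. A list of $\mathrm{poly}(n)$ inputs $(o,r)$ to Theorem 3.1 covers all such centers. For a fixed input, profiles that differ in some coordinate by a sufficiently large relative multiple of $\delta$ have disjoint success events. A maximal separated family is thus a relative $\mathcal O(\delta)$-net of size $\exp(\mathcal O(\delta^{-2}\log^2n))$. For all other centers, $d^2(x_i,c)=(1\pm\mathcal O(\delta))\max(h_i^2,r_0^2)$ for every $i$.

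It follows that, up to factors $1\pm\mathcal O(\delta)$,

$$z_{ij}=\max(\lambda_0\hat z_{ij},\lambda_j)/\sigma_i,$$

where each column of $\hat z$ comes from a list of the size above and $\lambda_0,\dots,\lambda_C\ge0$.

Clipping all $z_{ij}$ to $[\delta,S\delta^{-m}]$ changes $\psi$ by $\mathcal O(\delta)$. At the lower end this is the Lipschitz property. At the upper end it follows from (1) and $\min_j z_{ij}\le S$, and for $m=1$ nothing changes. Given $\hat z$, the clipped values are determined up to a factor $1+\delta$ by the position of each $\lambda_j$ among $\mathrm{poly}(n)$ thresholds. So on the sample, the functions $f_{\mathbf c}$ have a uniform $\mathcal O(\delta)$-net of size $\exp(\mathcal O(\delta^{-2}\log^2n))$.

**Uniform convergence.** Symmetrization and Dudley's entropy bound [12, Chapters 4 and 5] give

$$\mathbb E\sup_{\mathbf c}\Big|\frac{\hat J(\mathbf c)}{J(\mathbf c)}-1\Big|\lesssim\frac1{\sqrt n}+\frac1{\sqrt n}\int_{n^{-1/2}}^S\frac{\log n}\delta\,\mathrm d\delta\lesssim\frac{\log^2n}{\sqrt n}.$$

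Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 3.3

It suffices to achieve $1+\mathcal O(\varepsilon)$ for small $\varepsilon$.

**Lemma A.2.** *For $\mathrm{poly}(1/\varepsilon)$ weighted points of $\mathcal M$, one can compute a random point $c$ with $\mathbb EF(c)\le(1+\mathcal O(\varepsilon))F^*$ in $D\exp(\mathcal O(\varepsilon^{-1}\log^2(1/\varepsilon)))$ operations.*

#### A.3.1 Proof Details

Assume that the construction in Appendix A.2 succeeds. If $V=0$, the seeds are optimal. Otherwise we work on the coreset, whose weights lie in $[1/n,2CN/n]$.

**Regularization.** Put $\eta^2=\varepsilon V/\sum_i w_i$. Let $J_\eta$ be the coreset objective with squared distances replaced by $z_{ij}=d^2(x_i,c_j)+\eta^2$. Then $\hat J\le J_\eta\le\hat J+\varepsilon V$.

Let $R^2$ be a large constant times $n^mV$. In a solution with $J_\eta\lesssim V$, a center farther than $R$ from the coreset can be moved to a coreset point without increasing $J_\eta$. To see this, note that $\psi(z_i)\lesssim nV$ for each $i$. For $m=1$ the center is therefore unused. For $m>1$, Equation (1) bounds its memberships by $\gamma/n$, where $\gamma$ is as small a constant as we wish. Deleting it multiplies the cost by $1+\mathcal O(\gamma/n)$. Reinserting it at the point with the largest weighted cost multiplies that point's sum $\sum_j z_{ij}^{-q}$ by at least $1+1/C$, which saves $\Omega(J_\eta/n)$.

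Hence $J_\eta$ has a minimizer $\mathbf c^*$ whose centers all lie within $R$ of the coreset. Let $z^*$ be its matrix of regularized squared distances.

**Guessing the profiles.** Let $\varepsilon\le\delta\le1/10$. For each $j$, guess a coreset point $o_j$ nearest to $c_j^*$. Guess $r_j$ from zero and a geometric grid of ratio $1+\delta$ on $[\delta\eta,R]$. If $r_j>0$, apply Theorem 3.1. If $r_j=0$, use the profile of $o_j$, which covers the case $d(o_j,c_j^*)<\delta\eta$. After adding $\eta^2$, we have

$$\hat z_{ij}=(1\pm\mathcal O(\delta))z^*_{ij}\quad\text{for all }i,j\tag{6}$$

with probability at least $(\log2N)^{-C}\exp(-\mathcal O(\delta^{-2}\log^2(1/\varepsilon)))$.

**Spheres present.** Take $\delta=\varepsilon$ if $m=1$, and $\delta=\sqrt\varepsilon$ if $m>1$. Compute memberships $\hat u$ from $\hat z$. When (6) holds, Section 3.3 gives

$$\sum_{i,j}w_i\hat u_{ij}^md^2(x_i,c_j^*)\le(1+\mathcal O(\varepsilon))J_\eta(\mathbf c^*).$$

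Apply Lemma A.2 to each weight vector $(w_i\hat u_{ij}^m)_i$. Markov's inequality, applied to the total excess over the exact Fréchet means, shows that the result is a $(1+\mathcal O(\varepsilon))$-approximation with conditional probability at least $1/2$.

**No spheres, $m=1$.** Draw $t=\lceil1/\varepsilon\rceil$ points from an optimal cluster according to its normalized weights, and let $\hat c$ be their Fréchet mean. Replace the first point $x$ by an independent copy $x'$ to obtain $\hat c'$. By symmetry and (H3),

$$\mathbb EF(\hat c)-\mathbb Ed^2(x,\hat c)\le\mathbb E\big[d(x,x')d(\hat c,\hat c')\big]\le4F^*/t.$$

The term $\mathbb Ed^2(x,\hat c)$ is the expected empirical minimum, so it is at most $F^*$. Approximating $\hat c$ by (H2) with $\lceil\varepsilon^{-2}\rceil$ draws keeps the expected cost below $(1+\mathcal O(\varepsilon))F^*$. Guessing the samples of all clusters thus succeeds with probability at least $\frac12n^{-Ct}$.

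**No spheres, $m>1$.** For a positive matrix $\rho$, let $u_{ij}(\rho)$ be the memberships for the squared distances $\rho_{ij}^2$, and let $v_{ij}(\rho)=w_iu_{ij}(\rho)^m$. Put $\rho^*=\sqrt{z^*}$ and $v^*=v(\rho^*)$. Each $c_j^*$ is the Fréchet mean for the weights $v_{ij}^*$, so

$$\sum_i v_{ij}^*\operatorname{Log}_{c_j^*}x_i=0.\tag{7}$$

Use (6) with a small constant $\delta$ to obtain $\tilde\rho$ such that $\rho^*$ lies in the box $\mathcal B=\prod_{i,j}[\tilde\rho_{ij}/2,2\tilde\rho_{ij}]$. On this box, $u\asymp\tilde u:=u(\tilde\rho)$ and $v\asymp\tilde v:=v(\tilde\rho)$. Set $W_j=\sum_i\tilde v_{ij}$. We maintain centers and a known number $\theta$ satisfying

$$d(c_j,c_j^*)\le\theta/\sqrt{W_j}\quad\text{for all }j.\tag{8}$$

Initially $c_j=o_j$ and $\theta=\mathcal O(\sqrt V)$, because $W_jd^2(o_j,c_j^*)\lesssim\sum_i v_{ij}^*z_{ij}^*\lesssim V$. Once $\theta\le\varepsilon\sqrt V$, Minkowski's inequality with the weights $v^*$ gives $\hat J(\mathbf c)\le(1+\mathcal O(\varepsilon))J_\eta(\mathbf c^*)$. We show how to halve any larger $\theta$ with probability $n^{-\mathcal O(1)}$.

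Let $\hat\rho$ be the matrix $(d^2(x_i,c_j)+\eta^2)^{1/2}$, clipped to $\mathcal B$. Then $|\hat\rho_{ij}-\rho_{ij}^*|\le\theta/\sqrt{W_j}$. Differentiating (1) gives $\partial\log v_{ij}/\partial\rho_{il}=2mq(u_{il}-\mathbf 1[l=j])/\rho_{il}$. So for a sufficiently large constant $\kappa$,

$$\big|\log v_{ij}(\hat\rho)-\log v_{ij}^*\big|\le\beta_{ij}:=\kappa\theta\Big(\frac1{\tilde\rho_{ij}\sqrt{W_j}}+\sum_l\frac{\tilde u_{il}}{\tilde\rho_{il}\sqrt{W_l}}\Big),$$

and also $\tilde v/\kappa\le v^*$. The computable weights $\underline v_{ij}=\max(v_{ij}(\hat\rho)e^{-\beta_{ij}},\tilde v_{ij}/\kappa)$ therefore satisfy $0\le v_{ij}^*-\underline v_{ij}\le2\beta_{ij}v_{ij}^*$.

By (1), $\tilde u_{ij}^{m-1}\tilde\rho_{ij}^2$ does not depend on $j$. Hence

$$\tilde v_{ij}\tilde u_{il}\,\tilde\rho_{ij}/\tilde\rho_{il}=w_i(\tilde u_{ij}\tilde u_{il})^{(m+1)/2}\le\sqrt{\tilde v_{ij}\tilde v_{il}}.$$

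The Cauchy–Schwarz inequality now gives, for a constant $\kappa'$,

$$\sum_i(v_{ij}^*-\underline v_{ij})\tilde\rho_{ij}\le M_j:=\kappa'\theta\sqrt{W_j}.$$

Consider $t$ independent draws, each equal to $i$ with probability $(v_{ij}^*-\underline v_{ij})\tilde\rho_{ij}/M_j$ and blank otherwise. For each occurrence of $i$, add $M_j/(t\tilde\rho_{ij})$ to $\underline v_{ij}$. The resulting weights $v'_{ij}$ have mean $v^*_{ij}$. By (7), the vector $G=\sum_i v'_{ij}\operatorname{Log}_{c_j^*}x_i$ has mean zero. Each draw contributes a vector of norm at most $2M_j/t$, so $\mathbb E\|G\|^2\le4M_j^2/t$. By Markov's inequality, some outcome satisfies both

$$\|G\|\le4M_j/\sqrt t\qquad\text{and}\qquad\sum_i v'_{ij}z_{ij}^*\lesssim V.$$

We guess this outcome with probability at least $(n+1)^{-t}$.

Since $\sum_i v'_{ij}\ge W_j/\kappa$, (H1) places the Fréchet mean of $v'$ within $\kappa\|G\|/W_j$ of $c_j^*$. For a large constant $t$, this is at most $\theta/(4\sqrt{W_j})$. The normalized variance of $v'$ is $\mathcal O(V/W_j)$. Thus (H2), with $\mathcal O(\varepsilon^{-2})$ draws, locates that mean to within $\theta/(4\sqrt{W_j})$ with probability at least $1/2$. Doing this for every $j$ establishes (8) for $\theta/2$. All $\mathcal O(\log(1/\varepsilon))$ rounds succeed with probability $\exp(-\mathcal O(\log^2(1/\varepsilon)))$.

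**Total time.** In every case there is a number $T=\exp(\mathcal O(\varepsilon^{-a}\log^2(1/\varepsilon)))$ such that one run costs at most $DT$ and succeeds with probability at least $1/(T\log^C2N)$. Repeat $\lceil3T\log^C2N\rceil$ times and keep the centers with the smallest $\hat J$. Theorem 3.2 transfers their guarantee to $J$. The time bound follows from $T^2\log^C2N\le T^4+\log^{2C}2N\le T^4+\mathcal O(N)$. ∎

#### A.3.2 Proof of Lemma

The Fréchet function is a sum over factors, so we treat one factor and normalize the weights to sum to one. For Euclidean and hyperbolic factors, use (H2) with $\lceil\varepsilon^{-2}\rceil$ draws.

It remains to treat a unit sphere. Let $c^*$ be a Fréchet mean, and put $\sigma^2=\min_iF(x_i)\in[F^*,4F^*]$. We give a polynomial-time trial that succeeds with probability $\exp(-\mathcal O(\varepsilon^{-1}\log^2(1/\varepsilon)))$. Repeating it until the failure probability is below $\varepsilon$, and also testing all points $\pm x_i$, proves the lemma.

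Let $o$ be the point among the $\pm x_i$ nearest to $c^*$. If $d(o,c^*)\le\varepsilon\sigma$, then $o$ is already good enough. Otherwise $d(o,c^*)\in[\varepsilon\sigma,\sigma]$. Guess $o$ and an approximation $r$ of this distance, and apply Theorem 3.1 to the points $\pm x_i$ with $\delta=\sqrt\varepsilon$. On success, the smaller of the two estimates for $\pm x_i$ yields a number $\hat t_i$ with

$$|\langle x_i,c^*\rangle-\hat t_i|\lesssim\sqrt\varepsilon\,g_i,\qquad g_i:=1-|\hat t_i|\asymp\min_\pm d^2(\pm x_i,c^*).\tag{9}$$

The function $f=\arccos^2$ satisfies $f\asymp1-t$, $|f'|\lesssim(1+t)^{-1/2}$ and $|f''|\lesssim(1+t)^{-3/2}$. For all $t\in[-1,1]$, these bounds imply

$$|f(t)-f(\hat t_i)-f'(\hat t_i)(t-\hat t_i)|\lesssim f(\hat t_i)(t-\hat t_i)^2/g_i^2.\tag{10}$$

For $|t-\hat t_i|\le g_i/2$, this is Taylor's theorem together with $g_i\le1-\hat t_i^2$. Otherwise each term on the left is $\mathcal O(f(\hat t_i)|t-\hat t_i|/g_i)$. Let $T(c)$ be the affine function obtained from $F(c)=\sum_i v_if(\langle x_i,c\rangle)$ by these linearizations.

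On $o^\perp$, consider the quadratic form

$$S(\xi)=\sum_i v_if(\hat t_i)\langle x_i,\xi\rangle^2/g_i^2.$$

By the choice of $o$, both $r$ and the length of the projection of $x_i$ to $o^\perp$ are $\mathcal O(\sqrt{g_i})$. Hence $r^2\operatorname{tr}S\lesssim F^*$. Let $L$ be spanned by $o$ and the top $\lceil1/\varepsilon\rceil$ eigenvectors of $S$, or all of them if there are fewer. Then $S(\xi)\lesssim\varepsilon F^*$ whenever $\xi\perp L$ and $\|\xi\|\lesssim r$.

The pair $(P_Lc^*,\|P_{L^\perp}c^*\|)$ is a unit vector within $\mathcal O(r)$ of $(o,0)$. Guess a unit vector $(b,\rho)$ within $\varepsilon r$ of it, from a net of size $\varepsilon^{-\mathcal O(1/\varepsilon)}$. We take $\rho\ge0$, and $\rho=0$ if $L^\perp=0$. The set

$$\Sigma=\{b+\xi:\xi\perp L,\ \|\xi\|=\rho\}$$

lies on the sphere and contains a point $c'$ within $\mathcal O(\varepsilon r)$ of $c^*$. This point also satisfies (9), and $F(c')\le(1+\mathcal O(\varepsilon))F^*$.

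For every $c\in\Sigma$, Equations (9) and (10) give

$$|F(c)-T(c)|\lesssim\varepsilon F^*+S(c-c')\lesssim\varepsilon F^*.$$

The minimizer of the affine function $T$ on $\Sigma$ has a closed form, and its cost is at most $F(c')+\mathcal O(\varepsilon)F^*$. ∎

### A.4 Proof of Theorem 4.1

We use a standard consequence of the sparsification lemma [15], the quasi-linear PCP theorem [16] and the linear-size reductions of [17]. There are constants $\Delta$ and $\gamma>0$ for which the following problem is NP-hard. Given a graph with $n$ vertices and maximum degree at most $\Delta$, and a number $k\le\Delta n$, decide whether its maximum cut $\mathrm{mc}$ is at least $k$ or at most $k-\gamma n$. Under randomized ETH, this problem has no algorithm running in time $2^{\mathcal O(n^{1-\beta})}$ for any $\beta>0$.

Let $B$ be the signed edge–vertex incidence matrix. For $s\in\{\pm1\}^n$, the vector $Bs$ equals $\pm2$ on cut edges and vanishes elsewhere. Also $\|B\|^2\le2\Delta$. In each case we construct a polynomial-size instance whose optimum distinguishes the two answers with relative gap $\Omega(n^{-1/a})$. Taking $\varepsilon\asymp n^{-1/a}$ then proves the theorem. Rounding the data to rational points with inverse-polynomial error preserves the gaps. We begin with $C=2$.

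**Products of circles.** Use $Q=n^2$ copies of $\mathbb R/4\mathbb Z$, with $n$ circles assigned to each vertex. For a sign vector $g$ on the edges, put $\xi=B^\top g/(100\Delta)$. Write $\xi_p$ for the entry at the vertex owning circle $p$, so $|\xi_p|\le0.01$.

Draw $n^5$ independent uniform vectors $g$. Let $\sigma$ range over the rows of a Hadamard matrix of order between $Q$ and $2Q$, restricted to $Q$ columns. For every pair $(g,\sigma)$, create a data point whose $p$-th coordinate is $\xi_p$ if $\sigma_p=1$, and $2-\xi_p$ otherwise.

We first show that centers can be moved to the poles $\{\pm1\}^Q$. Write $c^p=z_p(1-t_p)$ with $z_p=\pm1$ and $|t_p|\le1$. The distance in circle $p$ is the distance from $w=1-z_p\xi_p-\sigma_pt_p$ to $4\mathbb Z$. It equals $|w|$ unless $w>2$. In that case $|t_p|\ge0.99$, and the squared distance is $w^2-8(w-2)\ge w^2-t_p^2/2$.

Put $\zeta=\sum_p\sigma_pt_p(1-z_p\xi_p)/\|t\|$, with $\zeta=0$ if $t=0$. Summing over the circles gives

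$$d^2(x,c)\ge d^2(x,z)-2\|t\|\zeta+\tfrac12\|t\|^2\ge d^2(x,z)-2\zeta^2.$$

The Hadamard columns are orthogonal, so the average of $\ze^2$ over $\sigma$ is at most $1.01^2$. Since $\psi$ is monotone and Lipschitz, restricting both centers to poles changes $\mathrm{OPT}/(NQ)$ by $\mathcal O(n^{-2})$.

For a pole $z$, let $s_v$ be the average of $z_p$ over the circles of vertex $v$. Then

$$d^2(x,z)/Q=1+\|\xi\|^2/n-2\langle\xi,s\rangle/n.$$

This is affine in $s$, and $\psi$ is concave, so the best two poles have $s,s'\in\{\pm1\}^n$. Apply Hoeffding's inequality to these $4^n$ pairs. With probability $1-o(1)$,

$$\frac{\mathrm{OPT}}{NQ}=\min_{s,s'}\mathbb E_g\,\psi(Z-y,Z+y)+\mathcal O(n^{-2}),\tag{11}$$

where $g$ is uniform and

$$Z=1+\frac{\|\xi\|^2-\langle\xi,s+s'\rangle}n,\qquad y=\frac{\langle g,B(s-s')\rangle}{100\Delta n}.$$

The mean $Z_0=\mathbb EZ$ is computable and independent of $s,s'$. Changing one sign of $g$ changes $Z$ by $\mathcal O(1/n)$, so $\operatorname{Var}Z=\mathcal O(1/n)$. Moreover $Z\ge0.98$, $|y|\le0.02$ and $\mathbb Ey^4=\mathcal O(n^{-2})$. Both $\mathbb E|y|$ and $\mathbb Ey^2$ are convex in $s-s'\in[-2,2]^n$, so each is maximized with $s'=-s$. Then $25\Delta n\,y$ is a sum of $\mathrm{cut}(s)$ independent signs.

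For $m=1$ we have $\psi(Z-y,Z+y)=Z-|y|$. A sum of $l$ independent signs has expected absolute value $\sqrt{2l/\pi}+\mathcal O(1)$. Hence (11) equals

$$Z_0-\frac{\sqrt{2\,\mathrm{mc}/\pi}}{25\Delta n}+\mathcal O(1/n),$$

and the relative gap is $\Omega(n^{-1/2})$.

For $m>1$, expanding (1) gives

$$\psi(Z-y,Z+y)=2^{1-m}\Big(Z-\frac m{2(m-1)}\frac{y^2}Z\Big)+\mathcal O(y^4).$$

By Cauchy–Schwarz, $\mathbb E[y^2/Z]=\mathbb Ey^2/Z_0+\mathcal O(n^{-3/2})$. Hence (11) equals

$$2^{1-m}\Big(Z_0-\frac m{2(m-1)Z_0}\frac{\mathrm{mc}}{(25\Delta n)^2}\Big)+\mathcal O(n^{-3/2}),$$

and the relative gap is $\Omega(1/n)$.

**Euclidean K-Means.** Take the $2n$ points $\pm b_v$, where $b_v=(Be_v,2\sqrt\Delta\,e_v)$. Their mean is zero, and their total squared norm is $H=\Theta(n)$.

Let the smaller side of a partition have $\lambda n$ points, with $0<\lambda\le1$. Its sum is $\sum_v s_vb_v$ for some $s\in\{0,\pm1\}^n$ with $\|s\|^2\le\lambda n$. Put $M=4\,\mathrm{mc}/n\le2\Delta$. By convexity, $\|Bs\|^2\le Mn$. The partition therefore lowers the cost from $H$ by

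$$\frac{2(4\Delta\|s\|^2+\|Bs\|^2)}{\lambda(2-\lambda)n}\le\frac2{2-\lambda}\Big(4\Delta+\min\big(2\Delta,M/\lambda\big)\Big)\le8\Delta+2M.$$

The last step uses $\min(2\Delta,M/\lambda)\le M+4\Delta(1-\lambda)$, which is checked separately for $\lambda\le1/2$ and $\lambda\ge1/2$. A maximum cut attains equality with $\lambda=1$. Thus $\mathrm{OPT}=H-8\Delta-8\,\mathrm{mc}/n$, and the relative gap is $\Omega(1/n)$.

**More clusters.** Add a line factor, with the old data at zero. Add $C-2$ copies of an old point with new coordinates $L,2L,\dots$, where $L$ is a sufficiently large polynomial in $n$. The optimum does not increase. Any solution that costs at most the old optimum has a separate center within $L/3$ of each new point. By (1), deleting these centers multiplies the cost of the old points by at most $1+n^{-3}$, and for $m=1$ it changes nothing. Two centers remain, so all three gaps persist. ∎

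### A.5 Proof of Theorem 4.2

Start from the graph problem of Appendix A.4, with edge set $E$. On the unit sphere of $\mathbb R^n$, give weight 1 to each $\pm e_v$. For every edge $uv$, give weight $\lambda=1/\lceil3\Delta^2n/\gamma\rceil$ to each of $\pm(e_u+e_v)/\sqrt2$. These weights can be realized by polynomial multiplicities.

Let $\phi(y)=\arcsin^2\sqrt y=y+y^2/3+\cdots$, a series with nonnegative coefficients. Since $\arccos^2t+\arccos^2(-t)=\pi^2/2+2\phi(t^2)$, the Fréchet function equals a known quantity of order $n$ plus $2G(c)$, where

$$G(c)=\sum_v\phi(c_v^2)+\lambda\sum_{uv\in E}\phi\big((c_u+c_v)^2/2\big).$$

Let $\hat c\in\{\pm n^{-1/2}\}^n$ have the signs of $c$, and put $t=\|c-\hat c\|$. Because $\phi''\ge2/3$ and $\sum_v c_v^2=1$, the first sum is at least

$$n\phi(1/n)+\frac13\sum_v(c_v^2-1/n)^2\ge n\phi(1/n)+\frac{t^2}{3n}.$$

The second sum is at least $\sum_{uv\in E}(c_u+c_v)^2/2$. This quadratic form has norm at most $\Delta$, so its value at $c$ is at least $2(|E|-\mathrm{mc})/n-2\Delta t$. Minimizing over $t$ gives

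$$G(c)\ge G_0-3n\lambda^2\Delta^2\ge G_0-\lambda\gamma,\qquad G_0:=n\phi(1/n)+2\lambda(|E|-\mathrm{mc})/n.$$

The normalized sign vector of a maximum cut has value $G_0+\mathcal O(\lambda/n)$. The two answers to the graph problem differ in $G_0$ by at least $2\lambda\gamma$, so the relative gap is $\Omega(\lambda/n)=\Omega(n^{-2})$. Taking $\varepsilon\asymp n^{-2}$ proves both claims. ∎

## B Related Work about Clustering on Manifolds

Euclidean K-Means with a fixed number of clusters has linear-time approximation schemes [4]. The framework of [14] extends them to spaces in which small samples give good centers. Our upper bound for $m=1$ without spheres combines the sampling idea of [3] with the stability of Fréchet means [6, 13]. Euclidean 2-Means is NP-hard [27], and [28] studies the joint dependence on $C$ and $\varepsilon$ under a different hypothesis.

For the fuzzy objective, the closest work is that of Blömer, Brauer and Bujna [5], which concerns Euclidean space. In high dimension, their schemes have an exponent polynomial in $1/\varepsilon$. Their coresets grow with $D$ and $\log N$.

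On curved spaces, [23] gives hashing and dimension reduction for one hyperbolic factor, [24] gives hyperbolic coresets for k-center, and [25] clusters through distances to reference points. For an unrestricted number of clusters, [26] obtains constant-factor approximations in almost-linear time whenever sparse spanners are available. We know of no earlier linear-time $(1+\varepsilon)$-scheme, or coreset of size independent of $N$ and $D$, for arbitrary mixed-curvature products.

Dimension-free Euclidean coresets go back to [21]. In Appendix A.2, Theorem 3.1 takes the role that terminal embeddings [20] play in [22], and the sampling follows [10]. The sign estimator and the median of means come from [8]. The sparse approximations in Appendices A.1 and A.3 are instances of Maurey's method [9]. The binary-center problem inside our circle reduction is a weighted form of hypercube segmentation [19], for which Feige [18] proved NP-hardness using Max-Cut and Hadamard matrices. Our use of random signs there is the classical embedding of $\ell_2$ into $L_1$.
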